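# THE COST OF SAMPLING FROM SEPARABLE BOLTZMANN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 65C05, 68Q17, 60J10.

Key words and phrases. Separable energy, exact sampling, query complexity, Metropolis sampler.

ABSTRACT. We ask how many states must be visited in order to sample from the Boltzmann distribution of a separable energy on a product of $d$ finite sets, when a visit reveals only the total energy and other computation is free. If the $j$–th summand has amplitude at most $\Delta_j$ and the $j$–th set has at least $d\mathrm e^{\Delta_j}$ elements, we determine the worst–case expected number of visits up to absolute constants. For a common bound $\Delta$ its order is $1+d\Delta^2$ if $\Delta\le1$, and $\mathrm e^{\Delta}\left(d/\Delta^2+\log(1+d)\right)$ if $\Delta>1$. The upper bound is attained by an exact sampler. The lower bound holds for all adaptive samplers with variation error at most $1/(2\mathrm e)$.

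Finally we compare with Metropolis sampling. On such spaces and for $\Delta\ge6$, every sampler which changes one coordinate at a time needs order $d\mathrm e^\Delta$ visits.

## 1. Introduction, Background

An energy $f$ on a finite set $X$ determines the Boltzmann distribution $\Pi_f$, with point masses proportional to $\mathrm e^{-f(x)}$. Let $X=\prod_{j=1}^dX_j$ with $|X_j|\ge2$, and let $f$ be *separable*, that is, $f(\xi_1,\dots,\xi_d)=\sum_jf_j(\xi_j)$. Then $\Pi_f=\prod_j\Pi_{f_j}$.

Mathé [7, Sect. 5] showed that such a distribution can be sampled after visiting only a small portion of $X$. If each $f_j$ has *amplitude* $\max f_j-\min f_j\le\Delta$, then a product–type Metropolis chain mixes within order $\mathrm e^\Delta d\log d$ steps. This chain uses values of $f$ only and never needs the summands. We determine how many such values are really required.

Fix bounds $\bar\Delta=(\Delta_1,\dots,\Delta_d)$, ordered so that $\Delta_1\ge\dots\ge\Delta_d>0$. Let $\mathcal F$ be the class of separable energies for which $f_j$ has amplitude at most $\Delta_j$. We write $\|\lambda\|=\max_A|\lambda(A)|$ for the variation norm.

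**Definition 1.** A *sampler* is a measurable randomized algorithm which knows $X$ and $\bar\Delta$, visits states $x_1,x_2,\dots$, and is told the exact value of $f$ at each of them. The next state and the decision to stop may depend on all earlier answers. The output $Y$ is the last state visited.

The *cost* is the supremum over $f\in\mathcal F$ of the expected number of visits, and the *error* is $\sup_{f\in\mathcal F}\|\mathcal L(Y)-\Pi_f\|$. Let $V(X,\bar\Delta)$ be the infimum of the cost over all samplers with error at most $\frac1{2\mathrm e}$.

Arithmetic and random numbers are not charged. The answer involves the quantities

$$\varphi(\Delta):=\begin{cases}\Delta^2,&\Delta\le1,\\ \mathrm e^\Delta/\Delta^2,&\Delta>1,\end{cases}\qquad \Phi:=\sum_{j=1}^d\varphi(\Delta_j),\qquad \tau:=\max_{j:\ \Delta_j>1}\mathrm e^{\Delta_j}\log(1+j),$$

with $\tau=0$ if $\Delta_1\le1$. Theorems 1 and 2 below show that

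$$V(X,\bar\Delta)\asymp1+\Phi+\tau,\qquad\text{provided }|X_j|\ge d\,\mathrm e^{\Delta_j}\text{ for all }j.\tag{1}$$

Here and throughout, $\asymp$, $c$ and $C$ refer to positive absolute constants. The upper bound holds for all $X$ and with error zero.

A single rich component of large amplitude $\Delta$ costs order $\mathrm e^\Delta$ visits. Since a visit returns only one number, one might expect $d$ unrelated components to cost $d$ times as much. By (1) they are cheaper, and for large $d$ the saving is a factor of order exactly $\Delta^2$.

The best earlier bound for $\mathcal F$ of which we are aware is $C\sum_j\mathrm e^{\Delta_j}$. It results from applying von Neumann's rejection method [9] to one coordinate after another. For densities without structure, Mathé and Novak [8] proved that the complexity of integration is linear in the ratio of the largest to the smallest value. This corresponds to our case $d=1$.

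Recently Vence-Nogueira [11] determined the cost of sampling from a Gaussian measure tilted by an $L$–Lipschitz function. It does not depend on the dimension, and exact and approximate sampling have the same order of cost. Lemma 3 below is a counterpart, for separable energies on finite sets, of the case $L=1$.

Our sampler tests many components at once, as in Dorfman's group testing [4], and it uses sums with random signs as in [1, 3]. The lower bounds follow Bakhvalov's principle of averaging over random inputs, cf. [8]. Further sources are named where they are used.

We close this section with two tools. Let $z_j=(\xi_j,\eta_j)$ be independent and uniform on $X_j\times X_j$, and put

$$D_j:=f_j(\eta_j)-f_j(\xi_j),\qquad Z_j:=\mathbf E\,\mathrm e^{D_j}.$$

**Lemma 1.** *Let $f\in\mathcal F$.*

1. *Any sum $\sum_{j\in B}\epsilon_jD_j$ with signs $\epsilon_j=\pm1$ can be obtained by two visits.*
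2. *If the distribution of $z_j$ is reweighted by $\mathrm e^{D_j}/Z_j$, then $\xi_j$ has distribution $\Pi_{f_j}$.*
3. *We have $1\le\mathbf E\,\mathrm e^{\beta D_j}\le\mathrm e^{\beta^2\Delta_j^2/2}$ for real $\beta$, and $\mathbf ED_j^6\le720Z_j$.*

*Proof.* For the first claim take two states which agree outside $B$, and distribute $\xi_j,\eta_j$ between them according to $\epsilon_j$. The second holds because the weight factorizes as $\mathrm e^{-f_j(\xi_j)}\mathrm e^{f_j(\eta_j)}$. Finally $D_j$ is symmetric, so $\mathbf E\,\mathrm e^{\beta D_j}=\mathbf E\cosh(\beta D_j)$, and $1+x^6/720\le\cosh x\le\mathrm e^{x^2/2}$. □

The second tool is Huber's linear Bernoulli factory [5, Thm. 1], with its parameter $\epsilon$ equal to $1/2$.

**Lemma 2.** *Let $M>1$. There is a procedure which turns independent tosses of a coin with unknown success probability $p\le1/(2M)$ into one toss with success probability $Mp$. The number of tosses used is a stopping time with expectation at most $19M$.*

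## 2. An auxiliary sampler for small amplitudes

In this section we treat the indices with $\Delta_j\le1$. On a block of components with $\sum\Delta_j^2\le1$ the energy typically fluctuates by a constant. Its range may still be large, so plain rejection on the block is expensive. We shall produce the rare low energies by sampling from smaller blocks at half the temperature.

Let $\delta_j$ be the smallest integer power of $2$ with $\delta_j\ge\Delta_j$, so that $\delta_j\le\min\{1,2\Delta_j\}$. We use the following packing rule. Suppose that $b$ is a power of $1/4$, and that some powers of $1/4$, each at most $b$, have sum $s$. Then they can be split into $\lceil s/b\rceil$ groups with sums at most $b$. Indeed, if they are inserted in decreasing order, each group is filled exactly before the next is opened.

For a set $B$ of such indices and $\beta\in\{1,2,4,\dots\}$, call $(B,\beta)$ *admissible* if $\sum_{j\in B}\beta^2\delta_j^2\le1$. Let $\mu_B$ be the uniform distribution of $z=(z_j)_{j\in B}$, and let $F(z):=\beta\sum_{j\in B}D_j$.

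**Lemma 3.** *Let $\alpha=2^{-15}$. For admissible $(B,\beta)$ there is a routine which returns each $z$ with probability $\alpha\,\mu_B(\{z\})\,\mathrm e^{F(z)}$ and otherwise fails. It makes at most $4$ visits in expectation.*

*Proof.* If $|B|\le1$, then $F\le1$. We draw $z$ from $\mu_B$ and return it with probability $\alpha\mathrm e^{F(z)}$.

For large $\beta$ only the empty set is admissible, so we may use downward induction on $\beta$. Let $|B|\ge2$. Then each $\beta^2\delta_j^2$ is at most $1/4$. The packing rule splits $B$ into four possibly empty parts $B_i$ for which $(B_i,2\beta)$ is admissible. By Lemma 1 the routine for $(B_i,2\beta)$ succeeds with probability $\alpha W_i$, where $1\le W_i\le\mathrm e^{1/2}<2$.

Put $\varepsilon:=512\alpha^2$ and choose one of two branches.

(a) With probability $1-\varepsilon$, draw $z$ from $\mu_B$. If $\mathrm e^{F(z)}\le\frac1{2\alpha}$, return $z$ with probability $\alpha\mathrm e^{F(z)}/(1-\varepsilon)$.

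(b) With probability $\varepsilon$, use independent calls of the four routines. For each $i$, produce a toss with success probability $W_i/4$ by Lemma 2 with $M=\frac1{4\alpha}$. Separately, call each routine until it succeeds, and join the four results to form $z$. If all four tosses succeed and $\mathrm e^{F(z)}>\frac1{2\alpha}$, return $z$ with probability $\mathrm e^{-F(z)}/(2\alpha)$.

In all other cases the routine fails. Branch (a) gives the required probability to every $z$ with $\mathrm e^{F(z)}\le\frac1{2\alpha}$. Any other $z$ is returned with probability

$$\varepsilon\cdot\prod_{i=1}^4\frac{W_i}4\cdot\frac{\mu_B(\{z\})\,\mathrm e^{2F(z)}}{\prod_iW_i}\cdot\frac{\mathrm e^{-F(z)}}{2\alpha}=\alpha\,\mu_B(\{z\})\,\mathrm e^{F(z)}.$$

The expected number of calls is at most $4\varepsilon\left(\frac{19}{4\alpha}+\frac1\alpha\right)=\frac{23}{64}$. Computing $F(z)$ takes two visits. By Wald's identity the expected number of visits is at most $2+4\cdot\frac{23}{64}\le4$. □

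**Proposition 1.** *The components with $\Delta_j\le1$ can be sampled exactly with at most $C\big(1+\sum_{\Delta_j\le1}\Delta_j^2\big)$ expected visits.*

*Proof.* Pack these indices into at most $1+4\sum_{\Delta_j\le1}\Delta_j^2$ blocks $B$ with $(B,1)$ admissible. For each block repeat the routine until it succeeds, which takes at most $4/\alpha$ expected visits. By Lemma 1 the first entries $\xi_j$ of the returned pairs are independent with distributions $\Pi_{f_j}$. □

## 3. Sampling with pooled components

For a large amplitude, the rejection method accepts the pair $z_j$ with probability

$$b_j:=\mathrm e^{D_j-\Delta_j}\le1.$$

In the expensive cases most pairs have small $D_j$, and a few signed sums suffice to discard many of them together. Such a test may overlook a good pair, and it makes the components dependent. The rule (2) below corrects both defects.

Fix $h\ge1$ and let $k=2^L$ satisfy $h^2\le k<2h^2$. A *pool* is a nonempty set $B$ of at most $k$ indices with $\Delta_j\ge h$. For $0\le l<L$ fix a partition of $B$ into $2^l$ possibly empty groups of size at most $k2^{-l}$. One *round* on $B$ runs as follows.

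1. Draw fresh pairs $z_j$, $j\in B$. With probability $q:=\min\{1,k\mathrm e^{-h/2}\}$ go directly to step 3.
2. For $l=0,\dots,L-1$ in turn, evaluate for each group $S$ of level $l$ the sum $\sum_{j\in S}\epsilon_jD_j$, for $l+2$ independent uniform choices of the signs. The level gives an *alarm* if one of these sums exceeds $h/2$ in absolute value. At the first level without alarm the round ends with no result.
3. Evaluate all $D_j$, $j\in B$. Compute the conditional probability $p(D)$ of reaching this step, given $D=(D_j)_{j\in B}$, which needs no further visits. Then *release* at most one index together with its $\xi_j$, choosing $j$ with probability

$$\frac{b_j}{2\,p(D)\left(1+\sum_{i\in B\setminus\{j\}}b_i\right)}.\tag{2}$$

Let $\gamma_j:=\mathbf Eb_j=Z_j\mathrm e^{-\Delta_j}$ and $\gamma_B:=\sum_{j\in B}\gamma_j$.

**Lemma 4.** *The numbers (2) have sum at most $1$, and a round has the following properties.*

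1. *The index $j\in B$ is released with probability at least $\gamma_j/(2+2\gamma_B)$. Given this event, $\xi_j$ has distribution $\Pi_{f_j}$.*
2. *The number of visits never exceeds $Ch^3$, and its expectation is at most $C\big(1+h^{-2}\sum_{j\in B}Z_j\big)$.*

*Proof.* Let $b:=\sum_{j\in B}b_j$. We claim that $2p(D)\ge\min\{1,b\}$.

If all $|D_j|\le h/2$, then $b\le k\mathrm e^{-h/2}$ and the claim follows from $p(D)\ge q$. Suppose that $|D_j|>h/2$ for some $j$. Whatever the other signs are, one of the two values of $\epsilon_j$ makes the sum over the group of $j$ at least $|D_j|$ in absolute value. Hence level $l$ gives no alarm with probability at most $2^{-l-2}$, and $p(D)\ge1/2$. This proves the claim.

Since $b_j\le1$, we have $1+\sum_{i\ne j}b_i\ge\max\{1,b\}$. The numbers (2) therefore sum to at most $\min\{1,b\}/(2p(D))\le1$.

Given all pairs, $j$ is released with probability

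$$\frac{b_j}{2\left(1+\sum_{i\ne j}b_i\right)}.$$

The denominator is independent of $z_j$. Hence conditioning on the release reweights $z_j$ by $\mathrm e^{D_j}/Z_j$. Lemma 1 and Jensen's inequality now give the first property.

Level $l$ takes at most $2^{l+1}(l+2)$ visits. If step 3 is regarded as level $L$, it obeys the same bound. The total is at most $4k(L+2)\le Ch^3$.

By Khintchine's and Hölder's inequalities and Lemma 1,

$$\mathbf E\Big(\sum_{j\in S}\epsilon_jD_j\Big)^6\le15\,\mathbf E\Big(\sum_{j\in S}D_j^2\Big)^3\le C|S|^2\sum_{j\in S}Z_j.$$

By Markov's inequality, level $l$ gives an alarm with probability at most

$$C(l+2)\,h^{-6}k^24^{-l}\sum_{j\in B}Z_j\le C(l+2)\,4^{-l}h^{-2}\sum_{j\in B}Z_j.$$

Apart from the jump in step 1, level $l+1$ is reached only after such an alarm. So the expected number of visits is at most

$$4+2qk+C\sum_{l\ge0}(l+2)(l+3)2^{-l}\cdot h^{-2}\sum_{j\in B}Z_j.$$

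The series converges, and $qk\le4h^4\mathrm e^{-h/2}\le C$. □

**Proposition 2.** *Let $h\ge1$, and let $A$ be a nonempty set of indices with $\Delta_j>1$ and $h\le\Delta_j\le2h$. The components in $A$ can be sampled exactly with an expected number of visits at most*

$$C\sum_{j\in A}\varphi(\Delta_j)+C\min\Big\{\tau,\ h^2\max_{j\in A}\mathrm e^{\Delta_j}\Big\}.$$

*Proof.* Run rounds until every index of $A$ has been released. As the pool take the first $k$ indices not yet released, or all of them if fewer remain.

The pools depend only on which indices were released, and every round uses fresh randomness. Condition on the record of which index, if any, is released in each round. By Lemma 4 the released values are then independent with distributions $\Pi_{f_j}$. This proves exactness, since the estimates below also show that the procedure terminates almost surely.

Call a round *busy* if $\gamma_B>1$, and *quiet* otherwise. A busy round releases some index with probability at least $1/4$. So there are at most $4|A|$ busy rounds in expectation. They contribute at most $C|A|h^3\le C\sum_{j\in A}\varphi(\Delta_j)$ visits.

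A quiet round releases each $j\in B$ with probability at least $\gamma_j/4$. Hence $j$ takes part in at most $4\mathrm e^{\Delta_j}/Z_j$ quiet rounds in expectation, and

$$\mathbf E\sum_{\text{quiet rounds}}h^{-2}\sum_{j\in B}Z_j\le4h^{-2}\sum_{j\in A}\mathrm e^{\Delta_j}\le16\sum_{j\in A}\varphi(\Delta_j).\tag{3}$$

If $|B|=k$, then $1\le h^{-2}\sum_{j\in B}Z_j$, so (3) also accounts for the constant term in Lemma 4.

It remains to bound the expectation of the number $N$ of quiet rounds with $|B|<k$. Each of them contains all remaining indices, and releases each remaining $j$ with probability at least $\mathrm e^{-\Delta_j}/4$. Fewer than $k$ releases occur in these rounds, so $\mathbf EN\le4k\max_{j\in A}\mathrm e^{\Delta_j}$.

Moreover $\mathrm e^{-\Delta_j}\ge\log(1+j)/\tau$ for $j\in A$. For integers $r\ge8\tau$ this yields

$$\mathbf P(N>r)\le\sum_{j\in A}\exp\left(-r\mathrm e^{-\Delta_j}/4\right)\le\sum_{j\ge1}(1+j)^{-r/(4\tau)}\le4\cdot2^{-r/(4\tau)}.$$

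As $\tau>1$, we also obtain $\mathbf EN\le C\tau$. □

We can now assemble the sampler.

**Theorem 1.** *For all $X$ and $\bar\Delta$ there is a sampler with error zero and cost at most $C(1+\Phi+\tau)$.*

*Proof.* Apply Proposition 1, and independently apply Proposition 2 to each nonempty set

$$A_i:=\left\{j:\ \Delta_j>1,\quad2^{-i-1}\Delta_1<\Delta_j\le2^{-i}\Delta_1\right\},\qquad i\ge0,$$

with $h=\max\{1,2^{-i-1}\Delta_1\}$. Then visit the resulting state.

For $A_0$ we bound the minimum in Proposition 2 by $\tau$. At most $\Delta_1$ of the other sets are nonempty, and for each of them the minimum is at most $\Delta_1^2\mathrm e^{\Delta_1/2}$. If there are any, then $\Delta_1>1$, and together they contribute at most $C\Delta_1^3\mathrm e^{\Delta_1/2}\le C\mathrm e^{\Delta_1}\le C\tau$. □

## 4. Lower bounds

Take a sampler with cost $v$ and error at most $\frac1{2\mathrm e}$. Stop it after $m=\lceil20v\rceil\le21v$ visits, and repeat the last visit if it stops earlier. By Markov's inequality the error grows by at most $1/20$. Thus, *throughout this section we consider a sampler with exactly $m$ visits and error at most $1/4$*, and we bound $m$ from below. We may take it to be defined for arbitrary real answers.

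Our plan is to hide a deep well among small random fluctuations of the energy. A visit is then a linear measurement of a random vector.

For Gaussian noise, bounds on adaptive measurements of this kind are known, see [2, 10]. For measurements fixed in advance one can use the Fisher information inequality of [12]. Here the amplitude constraint requires bounded fluctuations, and an adaptive sampler might seek out entries near the boundary of their range, where shifts are easily detected. The next lemma shows that for a suitable density this gains at most a constant factor.

Let $w\in\mathbb R^N$ have independent entries with density proportional to $\cos^4$ on $(-\frac\pi2,\frac\pi2)$, and put $t=(t_i)$ with $t_i:=\tan w_i$. Integration by parts gives

$$4\,\mathbf E\,t_i\,g(w)=\mathbf E\,\partial_ig(w)\tag{4}$$

for $g\in C^1(\mathbb R^N)$, and also for $g=t_i$. In particular $\mathbf Et_i^2=1/3$.

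Consider a randomized procedure which successively chooses $a_1,\dots,a_m$ from a finite subset of $\mathbb R^N$, and which observes $\langle a_r,u\rangle$ after choosing $a_r$. Let $P_\theta$ be the distribution of $(a_1,\dots,a_m)$ for the input $u=w+\theta$. Let $G$ be the orthogonal projection onto the span of $a_1,\dots,a_m$. We write $e_i$ for the unit vectors and $|\cdot|$ for the Euclidean norm.

**Lemma 5.** *For the input $u=w$ we have*

$$\mathbf E|Gt|^2\le\tfrac34m,\qquad\mathbf E\sum_iG_{ii}(1+t_i^2)\le3m.\tag{5}$$

*Moreover, for any $h_1,\dots,h_N>0$,*

$$\sum_{i=1}^Nh_i^{-2}\,\|P_{h_ie_i}-P_0\|^2\le120\,m.\tag{6}$$

*Proof.* By averaging and convexity we may assume that the procedure is deterministic.

Let $E_r$ be the span of $a_1,\dots,a_r$, with $E_0=\{0\}$. Let $\Omega$ be the set of inputs for which $(a_1,\dots,a_r)$ takes a given value. Adding a vector $v\perp E_{r-1}$ to such an input does not change the first $r-1$ observations. Hence $\Omega$ is invariant under translation by $E_{r-1}^\perp$.

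The density $\rho$ of $w$ is a compactly supported $C^2$ function on $\mathbb R^N$. The invariance gives $\int_\Omega\partial_v\partial_{v'}\rho=0$ for $v\perp E_{r-1}$ and any $v'$. We use $\partial_i\rho=-4t_i\rho$ and sum over the finitely many sets $\Omega$. This yields

$$4\,\mathbf E\,\langle v,t\rangle\langle v',t\rangle=\mathbf E\sum_iv_iv_i'(1+t_i^2),\tag{7}$$

whenever $v,v'$ are functions of $(a_1,\dots,a_r)$ and $v\perp E_{r-1}$.

Put $U:=\mathbf E\sum_iG_{ii}t_i^2$, which is finite. First let $v=v'$ be a unit vector in $E_r\cap E_{r-1}^\perp$, or zero if there is none. Summing (7) over $r$ gives

$$4\,\mathbf E|Gt|^2=\mathbf E\sum_iG_{ii}(1+t_i^2)\le m+U.\tag{8}$$

Next take $r=m$, $v=e_i-Ge_i$ and $v'=G_{ii}e_i$, and sum (7) over $i$. Using $0\le G_{ii}\le1$, the Cauchy–Schwarz inequality and (8), we find

$$\begin{aligned}4U&=4\,\mathbf E\sum_iG_{ii}t_i(Gt)_i+\mathbf E\sum_iG_{ii}(1-G_{ii})(1+t_i^2)\\&\le2\sqrt{U(m+U)}+m+U\ \le\ 3U+2m.\end{aligned}$$

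Thus $U\le2m$, and (5) follows from (8).

Now let $\Omega$ belong to a value of the whole sequence $(a_1,\dots,a_m)$. It is invariant under translation by $\theta-G\theta$, so $\int_\Omega\rho(u-\theta)\,du=\int_\Omega\rho(u-G\theta)\,du$. Writing $v:=G\theta$, we obtain

$$\|P_\theta-P_0\|\le\mathbf E\left(1-\frac{\rho(w-v)}{\rho(w)}\right)^+,$$

where $G$ is computed from the input $w$. Let $Q:=\sum_lv_l^2(1+t_l^2)=\sum_lv_l^2/\cos^2w_l$. We claim that

$$\left(1-\frac{\rho(w-v)}{\rho(w)}\right)^+\le4|\langle v,t\rangle|+4\sqrt Q.\tag{9}$$

This is trivial if $Q\ge1/16$. Otherwise $|v_l|\le\frac14\cos w_l$, and hence $\cos(w_l-sv_l)\ge\frac34\cos w_l$ for $0\le s\le1$. So the segment from $w$ to $w-v$ stays inside the cube. The function $s\mapsto\log\rho(w-sv)$ has derivative $4\langle v,t\rangle$ at $0$, and its second derivative is at least $-\frac{64}9Q$. Therefore

$$\log\frac{\rho(w-v)}{\rho(w)}\ge-4|\langle v,t\rangle|-\tfrac{32}9Q,$$

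and (9) follows from $1-\mathrm e^x\le-x$.

For $\theta=h_ie_i$ we conclude that

$$h_i^{-2}\|P_{h_ie_i}-P_0\|^2\le32\,\mathbf E\Big((Gt)_i^2+\sum_lG_{li}^2(1+t_l^2)\Big).$$

Since $\sum_iG_{li}^2=G_{ll}$, summation over $i$ and (5) give (6). □

To apply this, fix a set $J$ of indices, scales $s_j>0$ and integers $n_j\le|X_j|$ for $j\in J$. Split $X_j$ into $n_j$ nonempty *cells* whose sizes differ by a factor of at most $2$. Index the coordinates of $\mathbb R^N$ by all these cells. For a state $x=(\xi_1,\dots,\xi_d)$ let $a_x$ have the entry $s_j$ at the cell containing $\xi_j$, for each $j\in J$, and zeros elsewhere. Then

$$f(x):=-\langle a_x,u\rangle\tag{10}$$

is separable. On these energies the sampler is a procedure as in Lemma 5, with $a_m=a_Y$.

**Proposition 3.** *Suppose that $2\le n_j\le|X_j|$ and $\log n_j+2\pi s_j+4\le\Delta_j$ for $j\in J$. Then*

$$m\ge\frac1{3000}\sum_{j\in J}\frac{n_js_j^2}{\Delta_j^2}.$$

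*Proof.* For a cell $i$ of $X_j$ put $h_i:=\Delta_j/s_j-\pi>0$. With $u=w+h_ie_i$ the energy (10) belongs to $\mathcal F$. On the cell $i$ the summand $f_j$ is lower than anywhere else by at least $\Delta_j-2\pi s_j$. So $\Pi_{f_j}$ gives the other cells a total mass of at most

$$2n_j\mathrm e^{2\pi s_j-\Delta_j}\le2\mathrm e^{-4}<1/20.$$

Consequently the $j$–th coordinate of $Y$ lies in the cell $i$ with probability at least $0.7$. This event is determined by $a_m$. For the input $u=w$, the probabilities of these $n_j$ events sum to $1$. Hence

$$\sum_{i\text{ cell of }X_j}\|P_{h_ie_i}-P_0\|\ge0.7n_j-1\ge n_j/5.$$

By the Cauchy–Schwarz inequality the squares of these distances sum to at least $n_j/25$. Insert this into (6) and use $h_i\le\Delta_j/s_j$. □

For small amplitudes the fluctuations themselves are the obstacle.

**Proposition 4.** *For all $X$ we have $m\ge c\sum_{j=1}^d\min\{\Delta_j,1\}^2$.*

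*Proof.* Use all indices, with $n_j=2$, $s_j=\min\{\Delta_j,1\}/\pi$ and $u=w$. Then (10) belongs to $\mathcal F$. Put $\Lambda:=\sum_js_j^2=|a_x|^2$ and $T(x):=\langle a_x,t\rangle$. Since $Ga_Y=a_Y$, estimate (5) gives

$$\mathbf E\,T(Y)^2\le\Lambda\,\mathbf E|Gt|^2\le\tfrac34\Lambda m.\tag{11}$$

Given $w$, let $Y^*$ have distribution $\Pi_f$. Unconditionally, $T(Y^*)$ is a sum of $d$ independent terms.

Consider the $j$–th term. Label the two cells of $X_j$ by $1,2$, and let $p_1,p_2$ be their masses under $\Pi_{f_j}$. Their ratio lies between $\frac1{2\mathrm e}$ and $2\mathrm e$, so $p_1p_2\ge1/8$. Also $\partial_1p_1=\partial_2p_2=s_jp_1p_2$. By (4) the term has expectation

$$s_j\,\mathbf E(t_1p_1+t_2p_2)=\tfrac12s_j^2\,\mathbf E\,p_1p_2\ge s_j^2/16.$$

Its variance is at most $s_j^2\,\mathbf E(t_1^2+t_2^2)=\frac23s_j^2$.

If $\Lambda\ge3000$, Chebyshev's inequality gives $\mathbf P(T(Y^*)\ge\Lambda/32)\ge3/4$. For every $w$ the distributions of $Y$ and $Y^*$ differ by at most $1/4$. Hence $\mathbf P(T(Y)\ge\Lambda/32)\ge1/2$, and (11) yields $m\ge\Lambda/1536$. If $\Lambda<3000$, then $m\ge1>\Lambda/3000$. □

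It remains to account for $\tau$. We begin with the usual argument of a hidden well, cf. [8, Sect. 3].

**Lemma 6.** *Let $\Delta_j\ge4$ and $|X_j|\ge\mathrm e^{\Delta_j}$, and split $X_j$ into $n_j=\lfloor\mathrm e^{\Delta_j-4}\rfloor$ cells. On the energy $f=0$, each cell is met by the $j$–th coordinate of some visited state with probability at least $0.7$. In particular $m\ge0.7n_j$.*

*Proof.* Let $f_j=-\Delta_j$ on the given cell, and let all other values of the summands vanish. The cell then has mass at least $1-2\mathrm e^{-4}>0.95$. So the sampler meets it with probability at least $0.7$. Until this happens, the run coincides with the run on $f=0$. Finally, each visit meets only one cell of $X_j$. □

The logarithm in $\tau$ resembles a coupon collector's bound. A sampler need not find a well in every component, however, so counting wells is not enough. We show instead that it cannot return wells with the correct frequencies. The alternating weights below are a form of the moment matching method, cf. [6].

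**Proposition 5.** *If $|X_j|\ge d\,\mathrm e^{\Delta_j}$ for all $j$, then $m\ge c\tau$.*

*Proof.* Fix an index $r$ with $\Delta:=\Delta_r>1$. We must show that $m\ge c\,\mathrm e^\Delta\log(1+r)$. For $r<64^2$ this follows from Lemma 6, or from $m\ge1$ if $\Delta<4$. Otherwise let $k\ge1$ be the largest integer with $64^{k+1}\le r$, and put

$$p:=\frac1{k(\mathrm e^\Delta-1)},\qquad\delta:=r8^{-k}.$$

Note that $kp\le1$ and $r/\delta^2\le1/64$. It suffices to prove $mp>1/256$, so we assume the contrary.

Independently for each $j\le r$, draw $I_j$ from the binomial distribution with parameters $k$ and $1/2$. Then *mark* the elements of $X_j$ independently with probability $I_jp$. Let $f_j=-\Delta$ on the marked elements and $f_j=0$ on the others. For $j>r$ let $f_j=0$. Put $\psi_j:=(-1)^{I_j+1}$ and

$$T(\xi_1,\dots,\xi_d):=\sum_{j\le r}\psi_j\,\mathbf 1\{\xi_j\text{ is marked}\}.$$

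First consider an exact sample $Y^*$ from $\Pi_f$. If a fraction $x$ of $X_j$ is marked, then the marked elements have mass

$$g(x)=\frac{x\mathrm e^\Delta}{1+x(\mathrm e^\Delta-1)}.$$

We have $g(ip)=\frac{\mathrm e^\Delta}{\mathrm e^\Delta-1}\left(1-\frac k{k+i}\right)$. The identity $\sum_i(-1)^i\binom ki\frac k{k+i}=\binom{2k}k^{-1}$ therefore gives

$$\mathbf E\,\psi_j\,g(I_jp)\ge2^{-k}\binom{2k}k^{-1}\ge2\cdot8^{-k}.$$

The function $g$ has Lipschitz constant $\mathrm e^\Delta$ on $[0,1]$. Replacing $I_jp$ by the actual marked fraction changes this expectation by at most

$$\mathrm e^\Delta\sqrt{kp/|X_j|}\le\sqrt{2/r}\le8^{-k}.$$

So $T(Y^*)$ is a sum of $r$ independent terms in $[-1,1]$, and its expectation is at least $\delta$. By Chebyshev's inequality,

$$\mathbf P(T(Y^*)\ge\delta/2)\ge15/16.\tag{12}$$

Now consider the sampler. We generate the marks as they are needed. For each $j\le r$ prepare a list $M_j$ of $m$ bits which, given $I_j$, are independent with mean $I_jp$. Elements of $X_j$ take their marks from this list in the order in which they first occur in a visited state. The other elements are marked afterwards. This does not change the joint distribution.

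Let $\nu_x$ be the distribution of $m$ independent bits with mean $x\in[0,1]$. By the product rule, its $k$–th derivative in $x$ has $\ell_1$–norm at most $(2m)^k$. Writing a $k$–th difference as an integral of this derivative over $[0,p]^k$, we get

$$\mathbf E\,\big|\mathbf E(\psi_j\mid M_j)\big|=2^{-k}\Big\|\sum_{i=0}^k(-1)^i\binom ki\nu_{ip}\Big\|_{\ell_1}\le(mp)^k\le\frac{8^{-k}}{32}.$$

Hence $R:=\sum_{j\le r}|\mathbf E(\psi_j\mid M_j)|$ satisfies $\mathbf P(R\ge\delta/4)\le1/8$.

Condition on all lists and on the internal randomness of the sampler. This determines which coordinates of $Y$ are marked. The signs $\psi_j$ remain independent, with means $\mathbf E(\psi_j\mid M_j)$. So $T(Y)$ has conditional expectation at most $R$ and conditional variance at most $r$. Therefore

$$\mathbf P(T(Y)\ge\delta/2)\le\frac18+\frac{16r}{\delta^2}\le\frac38.$$

Together with (12) this contradicts the error bound $1/4$, which holds for every realization of the $I_j$ and the marks. □

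Thus the sampler of Theorem 1 has optimal order of cost on rich components.

**Theorem 2.** *If $|X_j|\ge\mathrm e^{\Delta_j}$ for all $j$, then $V(X,\bar\Delta)\ge c(1+\Phi)$. If $|X_j|\ge d\,\mathrm e^{\Delta_j}$ for all $j$, then*

$$V(X,\bar\Delta)\asymp1+\Phi+\tau.$$

*Proof.* Apply Proposition 3 to $J=\{j:\Delta_j\ge12\}$ with $s_j=1$ and $n_j=\lfloor\mathrm e^{\Delta_j-11}\rfloor$. This gives $m\ge c\sum_{j\in J}\varphi(\Delta_j)$. For the other indices $\varphi(\Delta_j)\le C\min\{\Delta_j,1\}^2$, and Proposition 4 applies. Since $m\ge1$, the first assertion follows. Proposition 5 and Theorem 1 give the second. □

## 5. Application: Comparison with Metropolis sampling on grids

We return to the example of [7, Sect. 5], the grid $X=\mathbb Z_n^d$ with $n\ge2$ and a common amplitude bound $\Delta$. We write $V$ for $V(X,\bar\Delta)$.

**Corollary 1.** *On the grid we have*

$$V\asymp\begin{cases}1+d\Delta^2,&\text{if }\Delta\le1,\\[2pt] \mathrm e^\Delta\left(d/\Delta^2+\log(1+d)\right),&\text{if }\Delta>1\text{ and }n\ge d\,\mathrm e^\Delta,\\[2pt] dn,&\text{if }\Delta\ge16\text{ and }n\le\mathrm e^{\Delta/2}.\end{cases}$$

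*Proof.* The first line follows from Theorem 1 and Proposition 4, and the second from Theorem 2. For the lower bound in the third, use Proposition 3 with $n_j=n$ and $s_j=\Delta/(8\pi)$. For the upper bound, note that $f$ is determined by its values at one state and at the $d(n-1)$ states which differ from it in one coordinate. □

So on coarse grids with large amplitude, tabulating the energy is optimal up to a constant. On fine grids the saving in Corollary 1 requires moving many coordinates at once.

**Definition 2.** A sampler is *single–site* if every visited state after the first differs in at most one coordinate from some state visited earlier.

This includes the product–type Metropolis chains of [7], with arbitrary component proposals and with any visiting scheme, whether random, systematic or adaptive.

**Proposition 6.** *Let $\Delta\ge6$ and $n\ge\mathrm e^\Delta$. The least cost of a single–site sampler with error at most $\frac1{2\mathrm e}$ is of order $d\mathrm e^\Delta$.*

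*Proof.* For the upper bound, treat the coordinates one after another. For coordinate $j$ draw pairs $z_j$, accept with probability $b_j$, and keep the accepted $\xi_j$. Since $\mathbf Eb_j\ge\mathrm e^{-\Delta}$, this takes at most $2d\mathrm e^\Delta+1$ expected visits.

For the lower bound, the truncation from Section 4 preserves the single–site property. Split every component into $n'=\lfloor\mathrm e^{\Delta-4}\rfloor\ge7$ cells. The first visit meets $d$ cells, and every later one meets at most one new cell. Lemma 6 gives $d+m\ge0.7dn'$, hence $m\ge dn'/2$. □

Suppose now that $\Delta\ge6$ and $n\ge d\mathrm e^\Delta$. A change of visiting scheme can then improve the bound $C\mathrm e^\Delta d\log d$ of [7] by at most its logarithmic factor. Pooling saves a further factor of order

$$\min\left\{\Delta^2,\ \frac d{\log(1+d)}\right\}$$

in the number of visits, and no sampler saves more.

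Corollary 1 does not settle the intermediate sizes $\mathrm e^{\Delta/2}<n<d\mathrm e^\Delta$ in general. Theorems 1 and 2 do give the order $d\mathrm e^\Delta/\Delta^2$ as soon as $\Delta>1$, $n\ge\mathrm e^\Delta$ and $d\ge\Delta^2\log(1+d)$.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58(1):137–147, 1999.

[2] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59(1):472–481, 2013.

[3] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 312(1):3–15, 2004.

[4] R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.*, 14:436–440, 1943.

[5] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 25(4):577–591, 2016. arXiv:1308.1562.

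[6] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[7] P. Mathé. Relaxation of product Markov chains on product spaces. Preprint, WIAS Berlin, January 1997.

[8] P. Mathé and E. Novak. Simple Monte Carlo and the Metropolis algorithm. *J. Complexity*, 23:673–696, 2007. arXiv:math/0611285.

[9] J. von Neumann. Various techniques used in connection with random digits. In *Monte Carlo Method*, volume 12 of *Appl. Math. Series*. National Bureau of Standards, 1951.

[10] E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. In *Proc. 24th ACM–SIAM Symposium on Discrete Algorithms*, 2013.

[11] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. Preprint, arXiv:2612.35381, December 2026.

[12] R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory*, 44(3):1246–1250, 1998.
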